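\documentclass[12pt]{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\head}[1]{\par\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\par\smallskip\noindent{\it #1}}
\newcommand{\R}{\mathbb R}

\begin{document}
\title{Learning with One Hidden Neuron: the Universality of the Adaptive Learning Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\bf Abstract:}
When the connections that carry errors back to a hidden layer learn by the same Hebbian rule as the forward connections, the difference between the two sets of weights stays constant. If this difference is small, the resulting algorithm, adaptive random backpropagation (ARBP), is a small perturbation of gradient descent. We ask which long-term behaviors this perturbation can produce, and show that it can produce every robust one, already in a linear network with a single hidden neuron. Fix a vector field on a compact manifold and a tolerance. For a network with enough inputs and outputs, and for almost any initial weights, there is a training set on which learning converges to an invariant copy of the manifold, where it follows forever a field within that tolerance of the given one in the $C^1$ norm. In particular, learning can have strange attractors, or any number of stable limit cycles, while the weights are nearly symmetric and the error is nearly minimal. Failure to converge does not require tuning the data to the initial weights: on certain diagonal data sets, learning from independent Gaussian weights converges with probability tending to zero as the network grows. These phenomena disappear if the weights are exactly symmetric, if the learning channel is frozen, or if the inputs are white.
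\end{abstract}

\section{Introduction}

Backpropagation sends errors through the transposes of the forward matrices, which a physical system has no obvious way of copying. Random backpropagation replaces them by fixed random matrices \cite{lillicrap,rbp}. Baldi, Sadowski, and Lu \cite{source} argue that the error pathway, or learning channel, should be built from the same parts as the forward pathway, and hence should also learn. They show that when it does, each backward weight differs from its forward partner by a constant. Weights that start small and then grow become nearly symmetric, so that the algorithm comes close to backpropagation.

The convergence theorems of \cite{source} concern networks with one input and one output. For the next architecture considered there, with $N$ inputs, one hidden neuron, and $N$ outputs, only the constancy of the difference is established. The authors point to Hilbert's 16th problem as a measure of how hard polynomial differential equations can be.

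This comparison raises a question in the opposite direction. The learning equations are very special polynomial systems. They are cubic, their coefficients are second moments of the data, and they are nearly gradient systems. How much of the complexity of general differential equations can they contain? We show that they contain every behavior that survives small $C^1$ perturbations. The architecture, the learning rule, and the initial weights are given, and only the training set is chosen (Theorem 6). We also give fixed training sets on which learning from random weights almost never converges (Theorems 7 and 8).

Section 2 formulates the problem. Section 3 contains the theorems and their proofs, from the simplest cases to the general one. Section 4 relates them to earlier work and describes their limits.

\section{The Learning Channel and the Realization Problem}

\subsection{Basic Notation}

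We study the linear architecture ${\cal A}[N,1,N]$. The column vectors $a,b,c\in\R^N$ contain the weights from the inputs to the hidden neuron, from the hidden neuron to the outputs, and from the outputs back to the hidden neuron. An input $I$ produces the output $O=PI$, where $P=ba^\top$. Averages over a finite training set of input-target pairs $(I,T)$ are denoted by $E$, and:
\be
\Sigma=E(TI^\top),\qquad S=E(II^\top),\qquad {\cal E}=\tfrac12E|T-O|^2 .
\ee
Except in Theorem 7, $S$ is positive definite. Every such pair $(\Sigma,S)$ arises from $N$ examples: take the columns of $\sqrt N S^{1/2}$ as inputs, and $T=\Sigma S^{-1}I$. We write ${\cal E}_{\min}$ for the least error attainable by the architecture, and ${\cal E}_0$ for the error of the zero map. For symmetric matrices, $A\succ B$ means that $A-B$ is positive definite.

\subsection{Adaptive Random Backpropagation (ARBP)}

With learning rate $\eta$, the rule of \cite[Section 5.6]{source} is:
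\be
\Delta a=\eta\,\big(c\cdot(T-O)\big)I,\qquad
\Delta b=\Delta c=\eta\,(a\cdot I)(T-O).
\label{rule}
\ee
With one hidden layer it coincides with its skipped variant (ASRBP), and with the Kolen--Pollack rule without weight decay \cite{kp}.

\subsection{The Realization Problem}

Throughout, ${\cal M}$ is a smooth, compact, connected manifold without boundary, and $X$ is a $C^1$ vector field on it. We look for a training set on which learning is attracted to a copy of ${\cal M}$, and moves there according to a field $C^1$-close to $X$, up to a constant change of speed. Hyperbolic periodic orbits, horseshoes, and hyperbolic strange attractors survive such perturbations \cite{gh}, so they then occur in the learning equations themselves, for all time.

\section{Mathematical Analyses}

\subsection{General Considerations}

The construction is a sequence of limits, and we need a property that survives each of them. A compact invariant $C^1$ manifold ${\cal N}$, without boundary, of a vector field $Y$ is {\it normally attracting} if there are rates $\gamma>\lambda\geq0$ with the following properties for $t\geq0$. The linearized flow at time $t$ has norm $O(e^{-\gamma t})$ on the normal (quotient) bundle of ${\cal N}$. The linearized flow at time $-t$ has norm $O(e^{\lambda t})$ on the tangent bundle of ${\cal N}$. Two solutions are {\it asymptotic} if their distance tends to 0 as $t\to\infty$. We use the following classical results.

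\head{Theorem 1 (Fenichel \cite{fen71,fen79}; Hirsch, Pugh, and Shub \cite{hps}):}
(a) Let ${\cal N}$ be normally attracting for $Y$, and let $\kappa>0$. There is a neighborhood $U$ of ${\cal N}$ such that the following holds for every $Y'$ sufficiently $C^1$-close to $Y$ on a fixed compact neighborhood of ${\cal N}$. The field $Y'$ has a normally attracting manifold ${\cal N}'$ that is $\kappa$-close to ${\cal N}$ in the $C^1$ sense. Its solution from any $z\in U$ is asymptotic to a solution on ${\cal N}'$ that starts within $\kappa$ of $z$.

(b) Let ${\cal N}$ be a smooth normally attracting manifold of zeros of $Y_0$. Consider smooth fields $Y_0+\epsilon Y_1+\epsilon^2Y_2$, where $Y_2$ depends smoothly on $\epsilon$ and on a parameter in a compact set. Identify their manifolds ${\cal N}'$ with ${\cal N}$ by a smooth retraction. Then the field on ${\cal N}'$ is $\epsilon(W+o(1))$ in the $C^1$ norm, uniformly in the parameter, where $W$ is the projection of $Y_1$ onto the tangent spaces of ${\cal N}$ along the range of $DY_0$.

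\medskip
We say that $Y$ {\it carries} $X$ if $Y$ has a normally attracting manifold ${\cal N}$, and there is a smooth map $\pi$ from a neighborhood of ${\cal N}$ to ${\cal M}$ whose restriction to ${\cal N}$ is a $C^1$ diffeomorphism sending $Y$ to $\tau X$, for a constant $\tau>0$. By Theorem 1(a), a nearby field $Y'$ then carries:
\be
X'=\tau^{-1}D\pi\circ Y'\circ(\pi|_{{\cal N}'})^{-1},
\ee
and $X'\to X$ in $C^1$ as $Y'\to Y$ in $C^1$. We refer to this fact as {\it persistence}.

\subsection{The Simplest Cases: Symmetric Weights, Frozen Channel, White Inputs}

{\bf Derivation of the System (ARBP=ASRBP):}
Averaging Equation \ref{rule} and letting $\eta\to0$ gives, as in \cite{source}:
\be
\begin{cases}
\dot a=\Sigma^\top c-(b\cdot c)\,Sa\\
\dot b=\dot c=\Sigma a-(a^\top Sa)\,b .
\end{cases}
\label{sys}
\ee
Since $a\cdot\dot a=c\cdot\dot c$, there are two conserved quantities:
\be
K=c-b,\qquad J=|a|^2-|c|^2 .
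\ee
For fixed $K$ and $J$, the expression $c\cdot\dot c=c^\top\Sigma a-(a^\top Sa)(|c|^2-K\cdot c)$ is negative when $|c|$ is large. Thus every solution exists and is bounded for $t\geq0$.

The system has two symmetries. If $(a,b,c)(t)$ is a solution for $(\Sigma,S)$, then $s\,(a,b,c)(s^2t)$ is a solution for $(s^2\Sigma,S)$, for any $s>0$. Likewise, $(Ua,b,c)$ is a solution for $(\Sigma U^\top,USU^\top)$, for any orthogonal matrix $U$. We call these {\it scaling} and {\it rotation}.

The next theorem identifies three ingredients needed for complicated behavior. Its first two parts use standard arguments and are included for comparison.

\head{Theorem 2:}
(i) If $K=0$, every solution converges to a fixed point.
(ii) The same is true if $c$ is frozen at any value with $\Sigma^\top c\neq0$.
(iii) If $S=Id$, every limit point of a solution of Equation \ref{sys} is a fixed point. If in addition the singular values of $\Sigma$ are distinct, every solution converges.

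\head{Proof:}
Bounded solutions of a gradient system with polynomial potential converge \cite{loj}. This gives (i). In case (ii), $b\cdot c=\frac12|a|^2+\rho_0$ for a constant $\rho_0$, as observed in \cite{lillicrap,rbp}. Hence:
\[
\dot a=-S\,\nabla\left(\tfrac18|a|^4+\tfrac12\rho_0|a|^2-a^\top S^{-1}\Sigma^\top c\right).
\]
This is a gradient system for a constant metric, with a coercive potential. So $a$ converges to a critical point, which is not 0. The linear equation for $b$ then shows that $b$ converges.

In case (iii), let $u=a\cdot\dot a=c^\top\Sigma a-(b\cdot c)|a|^2$. Differentiation gives:
\be
\dot u=|\dot a|^2+|\dot c|^2-(|a|^2+b\cdot c)\,u .
\label{udot}
\ee
After multiplication by a positive integrating factor, $u$ is non-decreasing. Therefore $|a|^2$ is eventually monotonic and has a limit $r$. The limit set is invariant, so $u=0$ on it, and Equation \ref{udot} gives $\dot a=\dot c=0$ there.

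Suppose that the singular values are distinct. If $r>0$, a limit point satisfies $b=\Sigma a/r$, $|a|^2=r$, and $(\rho-\Sigma^\top\Sigma/r)a=\Sigma^\top K$, with $\rho=b\cdot c$. Outside the spectrum of $\Sigma^\top\Sigma/r$ this is a non-trivial rational equation for $\rho$, and each eigenvalue contributes at most two vectors $a$. If $r=0$, the conditions $\Sigma^\top c=0$ and $|c|^2=-J$ have at most two solutions. The limit set is finite and connected, so it is a point. $\Box$

\subsection{Adding Asymmetry: the Drift along the Minima}

{\bf Derivation of the System:}
We choose data for which the optimal maps are nearly degenerate. Let $V\subseteq\R^N$ be a subspace of dimension $n\geq2$, with orthogonal projection $\Pi$. Let $R\succ0$ satisfy $RV=V$, let $\Delta=\Pi\Delta\Pi$ be symmetric, and let $k\in\R^N$. For small $\epsilon>0$, take:
\be
S=R^{-1},\qquad \Sigma=(\Pi+\epsilon\Delta)R^{-1/2},\qquad K=\epsilon k .
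\label{data}
\ee
In the variables $p=R^{-1/2}a$ and $c$, we have $J=p^\top Rp-|c|^2$, and Equation \ref{sys} becomes exactly:
\be
\begin{cases}
R\dot p=\Pi c-|c|^2p+\epsilon\,[\Delta c+(k\cdot c)p]\\
\dot c=\Pi p-|p|^2c+\epsilon\,[\Delta p+|p|^2k].
\end{cases}
\label{pc}
\ee
Write this field as $Y_0+\epsilon Y_1$. Both terms are tangent to the level sets of $J$. For unit vectors $w\in V$, define:
\be
g(w)=(w^\top Rw)^{1/4},\qquad {\cal S}=\{(p,c)=(w/g(w),\,g(w)\,w)\}.
\ee
The sphere ${\cal S}$ lies in the level set $J=0$. Let ${\cal G}$ be the restriction to ${\cal S}$ of the metric $dp^\top R\,dp+|dc|^2$. Let $W$ be the vector field on ${\cal S}$ that is dual, under ${\cal G}$, to the one-form:
\be
\omega=d(w^\top\Delta w)+\frac{k\cdot dw}{g(w)} .
\label{omega}
\ee

\head{Theorem 3:}
Fix $C>0$. Suppose that $\epsilon$ is small, that $(\Sigma,S,K)$ is within $C\epsilon^2$ of Equation \ref{data}, and that $|J|\leq C\epsilon^2$. Then, in its level set of $(K,J)$, learning has a normally attracting sphere. As $\epsilon\to0$, this sphere tends to ${\cal S}$ in $C^1$, and the field on it is $\epsilon(W+o(1))$ in $C^1$. The neighborhood that it attracts, in the sense of Theorem 1(a), can be chosen independently of $\epsilon$.

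\head{Proof:}
For the metric $dp^\top R\,dp+|dc|^2$, the field $Y_0$ is the negative gradient of:
\be
H=\tfrac12-p\cdot\Pi c+\tfrac12|p|^2|c|^2 .
\label{H}
\ee
With $\hat p=p/|p|$ and $\hat c=c/|c|$, we have:
\[
2H=(1-|p||c|)^2+|p||c|\left(|\Pi\hat p-\Pi\hat c|^2+|\hat p-\Pi\hat p|^2+|\hat c-\Pi\hat c|^2\right).
\]
So $H$ vanishes exactly at the points $(w/s,sw)$, with $w$ a unit vector of $V$ and $s>0$, and its Hessian is positive definite transversally to this manifold. On this manifold $J=w^\top Rw/s^2-s^2$ has non-zero derivative in $s$, so the level set $J=0$ cuts it transversally along ${\cal S}$. Hence ${\cal S}$ is normally attracting for $Y_0$ in this level set.

Near ${\cal S}$, the neighboring level sets can be identified smoothly with $J=0$. This identification, and the allowed changes in $(\Sigma,S,K)$, alter the field by a term $\epsilon^2Y_2$. Theorem 1 therefore applies. Since $DY_0$ is self-adjoint, the projection in Theorem 1(b) is orthogonal. The limiting field is thus dual to the restriction to ${\cal S}$ of:
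\[
[\Delta c+(k\cdot c)p]\cdot dp+[\Delta p+|p|^2k]\cdot dc .
\]
The terms in $\Delta$ give $d(w^\top\Delta w)$. The terms in $k$ give:
\[
-g^{-2}(k\cdot w)\,dg+g^{-2}\,d(g\,k\cdot w)=g^{-1}k\cdot dw. \qquad\Box
\]

\subsection{Adding Input Correlations: a Quadratic System}

If $g$ is constant, as it is for white inputs, then $W$ is a gradient. Correlations between the inputs make $g$ vary. We use this to obtain, near one pole of the sphere, any system on $\R^{n-1}$ of the form:
\be
G\dot x=f+Mx+(\ell\cdot x)\,x,\qquad G\succ Id,\quad M=M^\top .
\label{quad}
\ee

\head{Theorem 4:}
Suppose that $|\Pi k|=1$, and let $G,M,f,\ell$ be as in Equation \ref{quad}. There are matrices $R$ and $\Delta$, and coordinates $x$ on an open hemisphere, all depending on $\delta>0$, such that $\delta^{-3}W$ tends to the field of Equation \ref{quad} as $\delta\to0$, in $C^1$ on compact sets.

\head{Proof:}
Take an orthonormal basis of $V$ whose first vector is $\Pi k$. Let $R=Id$ on $V^\perp$, and on $V$ let:
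\[
R=\begin{pmatrix}1&2\delta\ell^\top\\2\delta\ell&G-Id\end{pmatrix},\qquad
2\Delta=\begin{pmatrix}-1&\delta^5f^\top\\\delta^5f&\delta^3M\end{pmatrix}.
\]
Then $R\succ0$ for small $\delta$. Write $w=(w_0,\delta^2x)$, with $w_0=(1-\delta^4|x|^2)^{1/2}$. Everything below is smooth in $(x,\delta)$, so the estimates hold together with their derivatives in $x$. We have:
\[
g=1+\delta^3\ell\cdot x+O(\delta^4),\qquad w_0=1+O(\delta^4),\qquad dw_0=-\delta^4x\cdot dx+O(\delta^8).
\]
Since $k\cdot dw=dw_0$, Equation \ref{omega} gives:
\begin{align*}
\omega&=(g^{-1}-w_0)\,dw_0+\delta^7d\left(w_0\,f\cdot x+\tfrac12x^\top Mx\right)\\
&=\delta^7\left[(\ell\cdot x)x+f+Mx\right]\cdot dx+O(\delta^8).
\end{align*}
Both $dp$ and $dc$ equal $(0,\delta^2dx)+O(\delta^3)$. Hence ${\cal G}=\delta^4dx^\top G\,dx+O(\delta^5)$, and the theorem follows. $\Box$

\subsection{Adding Dimensions: Universality of the Quadratic System}

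Equation \ref{quad} contains only symmetric matrices and a single scalar feedback $\ell\cdot x$. In high dimension this is enough.

\head{Theorem 5:}
For every ${\cal M}$, the fields carried by systems of the form (\ref{quad}), over all dimensions, are dense among the $C^1$ vector fields on ${\cal M}$.

\head{Proof:}
We start from a field $X$ and make a finite number of arbitrarily small changes to it.

\step{Step 1: a scalar equation.}
Let $m=2\dim{\cal M}+1$. By Takens' theorem \cite[Theorem 3]{takens}, for a generic pair consisting of a smooth field $X$ and a smooth function $h$, the map $\Phi=(h,Xh,\ldots,X^{m-1}h)$ embeds ${\cal M}$ in $\R^m$. We may assume that this holds. Consider the systems:
\be
\dot y_1=y_2,\quad\ldots,\quad\dot y_{m-1}=y_m,\quad\dot y_m=F(y).
\label{scalar}
\ee
Take for $F$ a smooth function $F_0$ with $F_0\circ\Phi=X^mh$. Then ${\cal N}=\Phi({\cal M})$ is invariant, and $\Phi$ sends $X$ to the field on ${\cal N}$.

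\step{Step 2: attraction.}
We correct $F_0$ away from ${\cal N}$, using the Gramian feedback of control theory \cite{cheng}. Let $\Psi_t$ be the linearized flow on the normal bundle. For $y\in{\cal N}$, let $\nu(t)$ be the vector in the fiber over $y$ that $\Psi_t$ sends to the class of the last basis vector of $\R^m$. For large $\gamma$, the integral:
\[
\Gamma_y=\int_0^\infty e^{-2\gamma t}\,\nu(t)\nu(t)^\top dt
\]
converges uniformly, and so is continuous in $y$.

It is also positive definite. Indeed, a covector that annihilates every $\nu(t)$ gives a solution $\psi(t)$ of the adjoint variational equation with $\psi_m\equiv0$. This equation reads $\dot\psi_i=-\psi_{i-1}-\psi_m\partial_iF_0$, with $\psi_0=0$. Hence $\psi_{m-1},\ldots,\psi_1$ vanish in turn.

Pull the fibers along an orbit back to the initial fiber by $\Psi_t$. The Gramian becomes $\Gamma(t)=\int_t^\infty e^{-2\gamma(s-t)}\nu(s)\nu(s)^\top ds$, so that $\dot\Gamma=2\gamma\Gamma-\nu\nu^\top$. If we add to $F_0$ a function that vanishes on ${\cal N}$ and has differential $\phi$ there, the normal variational equation becomes $\dot z=\phi(z)\nu$. The choice $\phi(z)=-\nu^\top\Gamma^{-1}z$ gives:
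\[
\frac{d}{dt}\,z^\top\Gamma^{-1}z=-2\gamma\,z^\top\Gamma^{-1}z-(\nu^\top\Gamma^{-1}z)^2 .
\]
This $\phi$ is a continuous section of the conormal bundle. A uniformly close smooth section still gives decay of $z$ at rate $\gamma-1$, and is the differential of a smooth function that vanishes on ${\cal N}$. The flow on ${\cal N}$ is unchanged. For large $\gamma$, Equation \ref{scalar} therefore carries $X$. By persistence and the Weierstrass theorem, we may now take $F$ to be a polynomial.

\step{Step 3: a bilinear system.}
Let $\gamma$ now denote the normal rate of this polynomial system, and choose distinct numbers $d_1,\ldots,d_m>\gamma$. The polynomials $\prod_{i\neq j}(s+d_i)$ form a basis of the polynomials of degree less than $m$. Hence the functions $\xi_j=\prod_{i\neq j}(\frac{d}{dt}+d_i)\,y_1$ are linear coordinates on $\R^m$. They satisfy:
\[
\dot\xi_j=-d_j\xi_j+v,\qquad v=\prod_i\Big(\frac{d}{dt}+d_i\Big)y_1=\sum_{|\alpha|\leq r}v_\alpha\xi^\alpha ,
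\]
for some $r\geq1$. Following Carleman \cite{carleman}, introduce one variable $\zeta_\alpha$ for each monomial with $1\leq|\alpha|\leq r$, put $\zeta_0=1$, and let:
\be
\dot\zeta_\alpha=-(\alpha\cdot d)\,\zeta_\alpha+v(\zeta)\sum_j\alpha_j\zeta_{\alpha-e_j},\qquad v(\zeta)=\sum_\alpha v_\alpha\zeta_\alpha .
\label{carl}
\ee
Use as coordinates $\xi_j=\zeta_{e_j}$, and $\chi_\alpha=\zeta_\alpha-\xi^\alpha$ for $|\alpha|\geq2$. With $\chi_\alpha=0$ for $|\alpha|\leq1$, we have:
\[
\dot\chi_\alpha=-(\alpha\cdot d)\,\chi_\alpha+v(\zeta)\sum_j\alpha_j\chi_{\alpha-e_j}.
\]
Thus the set $\chi=0$ is invariant, and the system on it is Equation \ref{scalar}. Along ${\cal N}$, the linearized equations for $\chi$ are triangular, with bounded coefficients and diagonal entries below $-2\gamma$. Their solutions are $O(e^{-2\gamma t})$. By variation of constants, the whole normal flow is $O(e^{-\gamma t})$. So Equation \ref{carl} carries the same field as Equation \ref{scalar}.

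\step{Step 4: symmetric matrices.}
Equation \ref{carl} has the form $\dot\zeta=-D\zeta+v(L\zeta+\beta_0)$. Here $v$ is affine, $D$ is diagonal, and $L_{\alpha\alpha'}\neq0$ only when $|\alpha|=|\alpha'|+1$. Fix $\mu>2\|L\|$. For small $\theta>0$, persistence lets us replace $L$ by $L+\theta^2L^\top+\theta\mu\,Id$. In the variables $z_\alpha=\theta^{|\alpha|}\zeta_\alpha$, the new system is:
\be
\dot z=-Dz+v\,(Qz+\beta),
\label{bil}
\ee
with $v$ affine, $\beta$ constant, and $Q=\theta(L+L^\top+\mu\,Id)$. For small $\theta$ we have $Id\succ Q\succ0$. Finally, let $G=Q^{-1}$ and $x=Q^{1/2}(z+Q^{-1}\beta)$. Then, for a constant vector $f$:
\[
G\dot x=f-Q^{-1/2}DQ^{-1/2}x+vx .
\]
Absorbing the constant term of $v$ into the symmetric matrix gives Equation \ref{quad}. $\Box$

\subsection{The General Case: ${\cal A}[N,1,N]$}

We can now prove the main result. Beyond assembling the previous theorems, the work lies in leading a given initial condition to the attracting manifold.

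\head{Theorem 6:}
Let $X$ be a $C^1$ vector field on ${\cal M}$, let $q_0\in{\cal M}$, and let $\kappa>0$. There is an integer $n$ with the following property. Let $N>n$, and let $(a^0,b^0,c^0)$ be any initial weights with $a^0\neq0$ and $b^0\notin\R c^0$. Then there are a training set of $N$ examples, a $C^1$ embedding $\iota:{\cal M}\to\R^{3N}$, a constant $\tau>0$, and a field $\tilde X$ with $\|\tilde X-X\|_{C^1}<\kappa$, such that:
\begin{enumerate}
\item The map $\iota$ sends $\tau\tilde X$ to the field of Equation \ref{sys}. Its image lies in one level set of $(K,J)$ and attracts all nearby solutions in that level set. The input-output map $P\circ\iota$ is also an embedding.
\item The solution from the given initial weights satisfies:
\[
|(a,b,c)(t_1+t)-\iota(q(\tau t))|\to0\quad\text{as }t\to\infty,
\]
for some $t_1$ and some solution $q$ of $\tilde X$ that starts within $\kappa$ of $q_0$.
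\item On $\iota({\cal M})$ we have $|c-b|<\kappa|b|$ and ${\cal E}-{\cal E}_{\min}<\kappa\,({\cal E}_0-{\cal E}_{\min})$.
\end{enumerate}
These conclusions remain true, with other $\iota$ and $\tilde X$, after any sufficiently small change in the training examples and the initial weights.

\head{Proof:}
By Theorem 5, some system of the form (\ref{quad}), on $\R^{n-1}$ say, carries a field within $\kappa/2$ of $X$. This defines $n$.

\step{Step 1: the data.}
The vector $k=c^0-b^0$ is not a multiple of $c^0$. Since $N>n$, there is an $n$-dimensional subspace $V$ that is orthogonal to $c^0$ but not to $k$. By scaling, assume that $|\Pi k|=1$. Choose $R$ and $\Delta$ from Theorem 4, with $\delta$ so small that $W$ carries a field within $3\kappa/4$ of $X$, on a manifold contained in the open hemisphere. From now on $\delta$ is fixed. Let $w_*$ be the point of this manifold that corresponds to $q_0$, and let $z_*\in{\cal S}$ be the associated pair $(p,c)$.

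We use the data of Equation \ref{data}. By scaling and rotation, it suffices to prove the conclusions for one initial condition of the form:
\be
\epsilon\,(a',b^0,c^0),\qquad \epsilon>0,\quad a'\in V,\quad |a'|=|a^0| .
\label{family}
\ee
All of these have $K=\epsilon k$ and $J=\epsilon^2J_0$, where $J_0=|a^0|^2-|c^0|^2$. Fix $C>|J_0|$.

\step{Step 2: the invariant manifold.}
Apply Theorem 3, and then apply persistence to the field $W+o(1)$ on the attracting sphere. For small $\epsilon$ this gives $\iota$, $\tau$, and $\tilde X$. As $\epsilon\to0$, the map $P$ on the sphere tends in $C^1$ to $w\mapsto ww^\top R^{1/2}$, which embeds the open hemisphere. On the sphere, $|c-b|/|b|\to0$ and ${\cal E}\to(n-1)/2$. Also ${\cal E}_{\min}\to(n-1)/2$ and ${\cal E}_0\to n/2$. This gives conclusion 3.

Next use the last assertion of Theorem 1(a) twice, first for the sphere and then inside it. This completes conclusion 1. It also gives an open neighborhood $U$ of $z_*$, independent of small $\epsilon$, such that every solution in the level set that enters $U$ satisfies conclusion 2. All of this holds for every $(\Sigma,S,K,J)$ allowed in Theorem 3. Entering $U$ is an open condition, so the stability claim will follow too. It remains to find one solution from the family (\ref{family}) that enters $U$.

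\step{Step 3: every solution in the family approaches the sphere.}
By Equation \ref{pc}, $p$ stays in $V$. On the time interval $[0,1]$, uniformly in $a'$, the pair $(a,\Pi c)/\epsilon$ tends as $\epsilon\to0$ to the solution of the linearized system, which is:
\[
\big(\cosh(tS^{1/2})\,a',\ \sinh(tS^{1/2})\,a'\big).
\]
For small $\epsilon$, therefore, $p\neq0$ on $[0,1]$. Moreover, at time 1 the function $H$ of Equation \ref{H} is at most $\frac12-h_1\epsilon^2$, for a constant $h_1>0$.

Fix $h_0\in(0,\frac12)$ and let:
\[
\Omega=\{(p,c):\ p\in V,\ |J|\leq1,\ h_0\leq H\leq\tfrac12\}.
\]
This set is compact, because $H\leq\frac12$ implies $|p||c|\leq2$. We claim that on $\Omega$, for a constant $C_1$:
\[
\|Y_1\|\leq C_1(|p|+|\Pi c|),\qquad |p|+|\Pi c|\leq C_1\|Y_0\| .
\]
The first inequality is visible in Equation \ref{pc}. For small $p$, the second follows from $\big|p-|p|^2c\big|\geq|p|/2$ and $|\Pi c|\leq\big|\Pi c-|c|^2p\big|+|c|^2|p|$. For the remaining points it follows by compactness, since a zero of $Y_0$ with $0\neq p\in V$ has $c=p/|p|^2$ and so $H=0$.

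In the metric for which $Y_0=-\nabla H$, we get $\dot H\leq-\frac12\|Y_0\|^2$ on $\Omega$ for small $\epsilon$. On the compact part of $\Omega$ where $H\leq\frac12-h_1\epsilon^2$, the right-hand side is bounded away from 0. Hence there is a time $t_1$ at which all the solutions of the family satisfy $H\leq h_0$. After time 1 they have $H<\frac12$, so $p$ never vanishes.

\step{Step 4: one of them arrives at the right place.}
The maps $a'\mapsto p(t)/|p(t)|$, for $0\leq t\leq t_1$, form a homotopy of maps between spheres of dimension $n-1$. The map at time 0 is a homeomorphism. The map at time $t_1$ therefore has degree $\pm1$, and is onto. Choose $a'$ whose image is $w_*$.

As $h_0\to0$, the sets $\{H\leq h_0,\ |J|\leq h_0,\ p/|p|=w_*\}$ shrink to $z_*$. So if $h_0$, and then $\epsilon$, are small enough, the chosen solution is in $U$ at time $t_1$. $\Box$

\head{Remark:}
Taking for $X$ the geodesic flow of a compact hyperbolic surface gives learning that ends on a chaotic attractor with no fixed points. Taking a suitable field on the two-sphere gives any prescribed number of stable limit cycles. For one cycle the network can be small. In Equation \ref{bil} on $\R^2$, let:
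\[
v=z_1+z_2,\quad \beta=(-1,1),\quad D={\rm diag}(-1-\mu,1-\mu),\quad Q={\rm diag}(\tfrac14,\tfrac12).
\]
The origin has eigenvalues $\mu\pm i$, and the Hopf coefficient \cite[Equation 3.4.11]{gh} is $-3/128$. So there is a hyperbolic stable cycle for small $\mu>0$. The proof above, with $n=3$, realizes it in ${\cal A}[4,1,4]$.

\subsection{Random Initial Weights}

In Theorem 6 the training set depends on the initial weights. We now fix the training set first. If the forward weights have a non-zero mean, as excitatory weights do, universality is retained.

\head{Theorem 7:}
Let the initial weights be independent. Suppose that the forward weights have a common law with mean $\mu\neq0$ and variance $\sigma^2$, and that the backward weights have a common law with mean 0 and variance $\sigma'^2$, where $0<\sigma,\sigma'<\infty$. For any $X$, $q_0$, and $\kappa$, there are deterministic training sets for ${\cal A}[N,1,N]$ with the following property. With probability tending to 1 as $N\to\infty$, conclusion 2 of Theorem 6 holds for an invariant copy $\iota({\cal M})$ with field $\tau\tilde X$, where $\|\tilde X-X\|_{C^1}<\kappa$.

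\head{Proof:}
Take orthonormal vectors $e,e',e''$ in $\R^{n+2}$. Apply the proof of Theorem 6 with:
\[
a^0=\mu e,\qquad b^0=\mu e+\sigma e',\qquad c^0=\sigma'e'',\qquad V=\{e',e''\}^\perp .
\]
Since $a^0\in V$, the rotation can be chosen to preserve $V$. The resulting data satisfy $\Sigma=\Pi\Sigma\Pi$ and $SV=V$. Solutions with $a(0)\in V$ keep $a\in V$, and depend only on the restrictions of $\Sigma$ and $S$ to $V$. The manifolds $\iota({\cal M})$ also lie in $\{a\in V\}$, since they are compact and invariant and the component of $a$ orthogonal to $V$ decays exponentially on them.

Identify $V$ with a subspace of $\R^N$ so that $e=(1,\ldots,1)/\sqrt N$. Take $n$ examples in $V$ with the restricted moments. By scaling, we may divide the random weights by $\sqrt N$. The component of $a$ orthogonal to $V$ is now constant and has no effect. The components of $b$ and $c$ orthogonal to $V$ stay in the plane spanned by their initial values, which we identify with the span of $e',e''$ by the Gram--Schmidt process. The dynamics is then that of the system in $\R^{n+2}$. By the law of large numbers, its initial condition tends in probability to $(a^0,b^0,c^0)$. The stability assertion of Theorem 6 completes the proof. $\Box$

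\medskip
Centered Gaussian weights have no preferred direction, so this argument does not apply to them. Nevertheless convergence can still fail with high probability.

\head{Theorem 8:}
Let all the initial weights be independent, with a common law that has a density and finite variance. There are deterministic training sets for ${\cal A}[N,1,N]$, with $\Sigma$ and $S$ diagonal and positive definite, on which the probability that the weights converge tends to 0 as $N\to\infty$.

\head{Proof:}
We arrange that, for typical $K$ and $J$, every fixed point is {\it unstable}, meaning that its linearization has an eigenvalue with positive real part.

\step{Step 1: a field with one zero in an octant.}
First let $V=\R^3$, with indices $j=0,1,2$. For small $\delta>0$, put:
\[
(\tau_j)=(\delta,\tfrac12,1),\quad (\nu_j)=(1,100\delta,60\delta),\quad
2\Delta=-{\rm diag}(1/\tau_j),\quad k_j=\sqrt{\nu_j}/\tau_j .
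\]
Let $R={\rm diag}(R_0,\frac{16}5,\frac{14}5)$, where $R_0$ is defined by $\sum\nu_jR_j=(\sum\nu_j)^3$. Thus $R_0=1-8\delta+O(\delta^2)$.

The field $W$ vanishes at $w$ exactly when $2\Delta w+k/g=sw$ for some $s$. In terms of $u=gw$, the zeros in the closed positive octant are therefore given by:
\[
u_j=\frac{\sqrt{\nu_j}}{1+\tau_js},\qquad s>-1,\qquad \chi(s):=|u|^6-u^\top Ru=0 .
\]
One root is $s=0$. We check that for small $\delta$ there is no other.

For $s\geq100$ we have $|u|^2\leq1-40\delta+O(\delta^2)$. Hence $|u|^4<R_0$, and $\chi<0$. For $-1<s\leq-\frac23$, the inequalities $|u|^6\geq3|u|^2-2$, $u_0\geq1$, and $R_0\leq1$ give:
\[
\chi\geq\tfrac15(u_2^2-u_1^2)\geq\tfrac15(540-400)\delta>0 .
\]
On $[-\frac23,100]$, writing $y=1+s$, the function $\chi/\delta$ tends in $C^1$ to:
\[
8-4s-\frac{80}{(2+s)^2}+\frac{12}{(1+s)^2}=-4s\,\frac{y(y^3-5y+9)+3}{y^2(1+y)^2}.
\]
Since $y^3-5y+9>0$ for $y>0$, this limit has only the simple root $s=0$. So $W$ has exactly one zero $\bar w$ in the closed octant.

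\step{Step 2: this zero is unstable.}
The vectors $t_j=e_j-\sqrt{\nu_j}\,e_0$, for $j=1,2$, span the tangent plane at $\bar w$. In this basis, the metric ${\cal G}$ tends to ${\rm diag}(\frac{21}5,\frac{19}5)$ as $\delta\to0$. The vector $2\Delta w+k/g$ vanishes at $\bar w$, so the linearization of $W$ is ${\cal G}^{-1}B$, where:
\begin{align*}
B_{ij}&=2\,t_i^\top\Delta t_j-\tfrac12g^{-5}(k\cdot t_i)(\bar w^\top Rt_j)\\
&=-\frac{{\bf 1}_{i=j}}{\tau_j}+\frac{\sqrt{\nu_i\nu_j}}{2\delta}(R_j-3)+o(1).
\end{align*}
The entries of $B$ are bounded, and its diagonal tends to $(8,-7)$. The trace of the linearization therefore tends to $\frac{40}{21}-\frac{35}{19}>0$. Fix $\delta$ so small that this trace is positive and Step 1 applies.

\step{Step 3: fixed points of learning in dimension three.}
Use the data of Equation \ref{data}, and write $\sigma_j=1+\epsilon\Delta_{jj}$. Suppose that:
\be
|K_j-\epsilon k_j|\leq\epsilon^2\quad(j=0,1,2),\qquad |J|\leq\epsilon^2 .
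\label{event}
\ee
Fixed points satisfy:
\be
\sigma_jc_j=(b\cdot c)\,p_j,\qquad \sigma_jp_j=|p|^2b_j .
\label{fixed}
\ee
Consider those with all $p_j>0$. They have $|p||b|=1+O(\epsilon)$. As $\epsilon\to0$ they stay bounded, and accumulate only at zeros of $Y_0$ with $|p||c|=1$ and $J=0$, that is, on ${\cal S}$. For small $\epsilon$ they are attracted by the sphere of Theorem 3, and being fixed they lie on it. They are then zeros of $W+o(1)$, so they tend to $\bar w$. By Step 2, all of them are unstable for small $\epsilon$. Fix such an $\epsilon$, with all $\sigma_j>0$.

\step{Step 4: large networks.}
Divide the $N$ coordinates into three blocks, with proportions tending to $k_j^2/|k|^2$. Let $R$ and $\Delta$ be diagonal, with entries $R_j$ and $\Delta_{jj}$ on block $j$, and define $\Sigma$ and $S$ by Equation \ref{data} with $\Pi=Id$. A subscript $j$ on $p,b,c,K$ now denotes a block. If the weights have variance $\sigma^2$, scaling lets us multiply them by $\epsilon|k|/(\sigma\sqrt{2N})$. Then $|K_j|\to\epsilon k_j$ and $J\to0$ in probability. With probability tending to 1, each $K_j$ is non-zero and Equation \ref{event} holds with $|K_j|$ in place of $K_j$. Assume this, and consider a fixed point with these values of $K$ and $J$.

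Let $\lambda=(b\cdot c)|p|^2$. Equation \ref{fixed} holds block by block, and gives:
\[
(\lambda-\sigma_j^2)\,p_j=\sigma_j|p|^2K_j .
\]
Either $p=c=0$, or $p\neq0$ and the right-hand sides are non-zero. In both cases $\lambda\neq\sigma_j^2$, and $p_j,b_j,c_j$ are multiples of $K_j$. Perturb $(p,c)$, keeping $K$ fixed, in a direction of block $j$ orthogonal to $K_j$. The linearized system for this perturbation has the matrix:
\[
\begin{pmatrix}-(b\cdot c)/R_j&\sigma_j/R_j\\ \sigma_j&-|p|^2\end{pmatrix},
\]
with determinant $(\lambda-\sigma_j^2)/R_j$. If $\lambda<\sigma_j^2$ for some $j$, the fixed point is unstable. Otherwise each $p_j$ is a positive multiple of $K_j$. The weights in the span of $K_0,K_1,K_2$ form an invariant subspace, on which the system is that of Step 3. So the fixed point is again unstable.

Finally, the initial conditions whose solutions converge to an unstable fixed point form a null set. This is the standard argument of \cite{pp}. By the center-stable manifold theorem \cite{shub}, each unstable fixed point has a neighborhood in which the points that never leave form a null set. Countably many such neighborhoods cover the unstable fixed points, and preimages of null sets under the integer-time maps of the flow are null. Since the initial weights have a density, the theorem follows. $\Box$

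\subsection{A Non-Linear Case}

Let the hidden neuron be a rectified linear unit, and multiply the update of $a$ by the derivative of its activation, with the value $\frac12$ at 0. Add to the training set the example $(-I,-T)$ for every example $(I,T)$. If $a\cdot I\neq0$, exactly one member of each pair activates the neuron, and it contributes the update of Equation \ref{rule}. If $a\cdot I=0$, each member contributes half of that update. The averaged system is therefore Equation \ref{sys} at half speed. Theorems 6--8 thus hold for a single rectified linear neuron, with twice as many examples.

\section{Discussion}

\subsection{Convergence of Learning with Asymmetric Weights}

For a frozen learning channel, convergence has been proved for linear chains and for autoencoders with decorrelated data \cite{rbp}, for classes of deep linear networks \cite{girotti}, and for wide two-layer networks \cite{song}. Adaptive channels were proposed by Kolen and Pollack \cite{kp} and applied at scale in \cite{akrout}. Both use weight decay, which drives $K$ to zero. The results above show that a small $K$ and a vanishing $K$ can lead to entirely different long-term behavior. Chaotic learning has been reported in linear networks in which some neurons learn with a reversed sign \cite{curl}. Here no sign is reversed, and the rule is arbitrarily close to gradient descent. Slow motion along a manifold of minima, as in Theorem 3, is familiar from the study of stochastic gradient descent \cite{li}, where it is driven by noise.

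\subsection{Universality in Other Systems}

The program of realizing arbitrary dynamics inside a restricted class of equations goes back to Smale \cite{smale}. Our formulation, through invariant manifolds and dense sets of vector fields, follows Pol\'a\v cik \cite{polacik} and Vakulenko \cite{vakulenko}. Theorem 5 is related to results on recurrent networks with output feedback \cite{maass,hart}, the second of which also uses Takens embeddings. Those results concern the activity of neurons whose weights are designed for the purpose.

For learning dynamics, the closest result we know is that of Andrade, Frongillo, and Piliouras \cite{andrade}. They show that replicator dynamics in a suitable matrix game approximates any flow over a finite time. Lindsey and Litwin-Kumar \cite{lindsey} show that wide and deep networks with designed feedback and local plasticity can approximate arbitrary learning algorithms. In Theorem 6 there is one error function and one hidden neuron, no weight is designed, and the prescribed dynamics is reached from the given initial condition and lasts forever.

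\subsection{Limits of the Results}

The theorems concern the averaged, continuous-time equations of \cite{source}. With a finite learning rate $J$ is no longer exactly conserved, and we make no infinite-time claim. The training sets are special, with nearly tied leading singular values of $\Sigma S^{-1/2}$, and the prescribed motion is slow. The results therefore do not say that ARBP performs poorly on natural data. We give no bound on $n$ in terms of $X$. For a fixed training set and centered weights we prove non-convergence, and leave universality open. Networks with more hidden neurons contain Equation \ref{sys} as an invariant subsystem, obtained by setting the additional weights to zero. They have the same invariant dynamics, but we have not shown that it is attracting there.

\section{Conclusion}

In ${\cal A}[N,1,N]$, an adaptive learning channel, a mismatch between the channels, and inputs that are not white together suffice to produce any robust dynamical behavior. Removing any one of them restores convergence, under the mild conditions of Theorem 2. The mechanism is the single term $k\cdot dw/g(w)$ of Equation \ref{omega}: the mismatch pushes the network along its nearly optimal solutions, with a strength that depends on the input statistics, and this force is not a gradient. A complete qualitative theory of these learning equations would thus have to include every structurally stable flow.

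\end{document}
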